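# LOW-DISCREPANCY PATHS CAN ANTICIPATE: A SHARP THRESHOLD FOR KERNEL-BASED OPTION PRICING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel-based stochastic gradient algorithm of Barty, Girardeau, Roy and Strugarek when it is run, as in their experiments, on a low-discrepancy sequence combined with a backward Brownian bridge. The model is Black–Scholes with $d$ assets, $N$ dates and bounded continuous payoffs. Steps and Gaussian bandwidths decrease like $k^{-\alpha}$ and $k^{-\beta/d}$, with $(\alpha,\beta)$ in a domain containing that of their convergence theorem. Convergence is understood in mean over the iterations.

If $\alpha>(N-1)\beta$, the algorithm converges to the Bermudan value for every low-discrepancy sequence. If $\alpha<(N-1)\beta$, this is false. We construct a single low-discrepancy sequence for which, outside finitely many lines in the $(\alpha,\beta)$ plane, the limit is obtained by deleting the conditional expectation from the dynamic programming equation at an explicit set of dates. For $\beta>1/2$, a suitably scrambled Halton sequence yields the perfect-foresight value. We also find the threshold for every linear path construction, and prove that none reduces the factor $N-1$ below order $\log N$.

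## 1. Introduction

Simulation methods for Bermudan options replace the conditional expectations of dynamic programming by regressions on simulated paths. The exact price is reached only if the resolution of the regression increases with the number of paths. Barty, Girardeau, Roy and Strugarek [BGRS06] achieve this by adding one kernel per path and date to the continuation functions, with a bandwidth tending to zero.

Their convergence theorem concerns independent paths. Their implementation uses a low-discrepancy sequence and a Brownian bridge, a choice they motivate by the Koksma–Hlawka inequality. The same combination is used with least-squares methods [Cha05]. In finite dimension, stochastic approximation with low-discrepancy inputs is justified by [LPS90] and [LP12]. We ask how far this justification extends when the bandwidth shrinks.

The answer depends on the largest number $r$ of quasi-random coordinates needed to compute the state at one date before maturity. In the Black–Scholes model with bounded continuous payoffs, and for the power steps allowed in [BGRS06], low discrepancy guarantees convergence in mean when $r\beta/d<\alpha+\beta$. It does not when $r\beta/d>\alpha+\beta$. With their bridge, two assets and twenty dates, the guarantee requires a bandwidth that decreases no faster than $k^{-1/40}$.

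Our main contribution is the example beyond this threshold, in which the algorithm converges to a wrong value that we compute. The $k$-th Halton point is approximately a periodic function of $k$. We permute a few of its digits, without changing Halton's order of discrepancy, so that the fine digits of the asset price reveal residues of $k$. They then reveal the rest of the path, and a narrow kernel learns to read them.

The sequences are designed for this purpose and the results are asymptotic. We claim no failure of the standard Halton or Sobol' sequences, or of their random scramblings.

Section 2 states the main theorem and analyses the dates below the threshold. Section 3 builds the example and completes the proof. Section 4 treats the put on the minimum, the choice of steps and of path construction, and least-squares regression.

## 2. Theoretical framework

### 2.1. Problem

Let $0=t_0<\dots<t_N$ with $N\ge2$, and let $W$ be a $d$-dimensional Brownian motion with invertible covariance $\Sigma$. The prices are $X_j=x_0\exp(\mu t_j+W_{t_j})\in S=(0,\infty)^d$, componentwise. Throughout, the discounted payoffs $g_j:S\to[0,\infty)$ are bounded and continuous.

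Put $s=Nd$. A *path construction* is a family of $d\times s$ matrices $A_j$ such that $(A_jZ)_{1\le j\le N}$ has the law of $(W_{t_j})_{1\le j\le N}$ when $Z$ is standard Gaussian. We take $Z=\Phi^{-1}(u)$ coordinatewise, where $\Phi$ is the normal distribution function. Random variables are thus functions of $u\in(0,1)^s$.

Let $I_j$ be the set of nonzero columns of $A_j$, and let
$$r_j=|I_j|,\qquad r=\max_{1\le j<N}r_j .$$
The forward random walk has $r_j=jd$. The backward bridge of [BGRS06, §4.1] has $r_j=(N-j+1)d$.

Let $D_n$ be the star discrepancy of the first $n$ terms of a sequence $(u_k)$ in $(0,1)^s$. The sequence has *low discrepancy* if $nD_n=O(n^\epsilon)$ for every $\epsilon>0$. For $F\in C_c^\infty((0,1)^s)$, the Koksma–Hlawka inequality [Nie92, Theorem 2.11] reads
$$\Big|\sum_{k\le n}F(u_k)-n\,\mathbb EF\Big|\le nD_n\,\|\partial_1\cdots\partial_sF\|_{L^1}.\tag{1}$$

For $J\subseteq\{1,\dots,N-1\}$, set $\mathcal C_N^J=0$ and, going backwards,
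$$Y_j^J=\max\big(g_j(X_j),\mathcal C_j^J\big),\qquad 
\mathcal C_j^J=\begin{cases}Y_{j+1}^J&\text{if }j\in J,\\ \mathbb E[Y_{j+1}^J\mid X_j]&\text{if }j\notin J.\end{cases}\tag{2}$$
Conditioning on $X_j$ integrates out the component of $Z$ in $\ker A_j$, so all these functions of $u$ are bounded and continuous. Put $V^J=\mathcal C_0^J$. Then $V^\emptyset$ is the true continuation value at time $0$, and the Bermudan price is $\max(g_0(x_0),V^\emptyset)$. At the other extreme,
$$V^{\{1,\dots,N-1\}}=\mathbb E\max_{1\le j\le N}g_j(X_j)$$
is the perfect-foresight value.

### 2.2. Algorithm

Fix $0<\rho_1\le1$ and $\eta_1>0$, and let
$$\rho_k=\rho_1k^{-\alpha},\quad \eta_k=\eta_1k^{-\beta/d},\quad \gamma_k=\rho_k\eta_k^d,\quad K_k(x,x')=e^{-|x-x'|^2/\eta_k^2}.$$
We call $(\alpha,\beta)$ *admissible* if
$$\alpha,\beta>0,\qquad 0\le1-\alpha-\beta<\max(\alpha,\beta/d),\tag{3}$$
and we assume this whenever the algorithm is used. The step conditions (6c) of [BGRS06] amount to (3) with a minimum in place of the maximum, so they are covered.

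**Algorithm 2.1** ([BGRS06]). *Start from $Q_j^1=0$ and keep $Q_N^k=0$. At step $k\ge1$, put $x_j^k=X_j(u_k)$ and, for $0\le j<N$,*
$$Q_j^{k+1}=Q_j^k+\rho_k\Big(\max\big(g_{j+1}(x_{j+1}^k),Q_{j+1}^k(x_{j+1}^k)\big)-Q_j^k(x_j^k)\Big)K_k(x_j^k,\cdot).$$
*The estimate of $V^\emptyset$ is $q_k=Q_0^k(x_0)$.*

For a complex sequence $y$, define
$$\Gamma_n=\sum_{k\le n}\gamma_k,\qquad M_n(y)=\frac1{\Gamma_n}\sum_{k\le n}\gamma_ky_k,\qquad \|y\|^2=\limsup_nM_n(|y|^2).$$
We say that $q_k\to V$ *in mean* if $\|q-V\|=0$.

Summation by parts shows that convergence of arithmetic means implies convergence of $M_n$ to the same limit, and that the converse holds if $\alpha+\beta<1$. Hence, if $q_k\to V$ in mean, neither $q_k$ nor its Polyak–Juditsky average [PJ92] can have another limit. If $\alpha+\beta<1$, that average converges to $V$.

We identify a bounded continuous function $Y$ on $(0,1)^s$ with the sequence $(Y(u_k))_k$. For a low-discrepancy sequence, equidistribution gives
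$$M_n(Y)\to\mathbb EY,\qquad \|Y\|=\|Y\|_{L^2}.\tag{4}$$

### 2.3. Comparison with earlier results

The closest work is that of Ben Abdellah, L'Ecuyer, Owen and Puchhammer [BLOP21] on density estimation. They bound by $O(h^{-s})$ the Hardy–Krause variation of a normalized kernel of bandwidth $h$ composed with a function of $s$ uniforms. Proposition 2.4 below uses the same computation. They find the resulting error bound far too pessimistic for randomized points. We show that, for pricing with deterministic low-discrepancy sequences, its exponent gives the exact boundary of consistency.

It is classical that small discrepancy on boxes says little about oblique sets [Zar70], and that the Brownian bridge can worsen the integration error [Pap02]. Those results concern the size of an error that still tends to zero. Here the limit itself changes.

Glasserman and Yu [GY04] and Gerhold [Ger11] determine how fast a polynomial basis may grow with the number of independent paths. Their obstruction is the variance of the regression coefficients, whereas ours is a dependence between present and future that discrepancy does not detect. We know of no earlier sharp threshold of this kind for low-discrepancy paths.

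### 2.4. Main result

For $1\le j<N$, put $R_j=r_j\beta/d$, and let
$$J(\alpha,\beta)=\{j:\ R_j>\alpha+\beta\}.$$

**Theorem 2.2.** *Fix a path construction. There are a scrambled Halton sequence $v$ with $nD_n=O((\log n)^s)$ and a sequence $\tilde v$ with $nD_n=O((\log n)^{4s+3})$ such that the following holds for all admissible $(\alpha,\beta)$ and all bounded continuous nonnegative payoffs.*

1. *If every $R_j<\alpha+\beta$, then $q_k\to V^\emptyset$ in mean for every low-discrepancy sequence.*
2. *If no $R_j$ equals $\alpha+\beta$, then $q_k\to V^{J(\alpha,\beta)}$ in mean for the sequence $\tilde v$.*
3. *If no $R_j$ lies in $[\alpha+\beta,1]$, then $q_k\to V^{J(\alpha,\beta)}$ in mean for the sequence $v$.*

Section 4.1 shows that $V^J>V^\emptyset$ for the put on the minimum whenever $J\neq\emptyset$.

### 2.5. Convergence proof below the threshold

Fix a date $0\le j<N$ and write $x_k=X_j(u_k)$. To a complex input sequence $y$, associate
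$$F_1=0,\qquad \hat y_k=F_k(x_k),\qquad F_{k+1}=F_k+\rho_k(y_k-\hat y_k)K_k(x_k,\cdot).$$
The map $\mathcal P_j:y\mapsto\hat y$ is linear. We say that $y$ is *learned* if $\|\mathcal P_jy-y\|=0$.

Let $\mathcal H_k$ be the Hilbert space on $\mathbb R^d$ with reproducing kernel $\eta_k^{-d}K_k$. In terms of the Fourier transform $\mathcal Ff$, its norm is
$$|f|_k^2=(2\pi)^{-d}\pi^{-d/2}\int|\mathcal Ff(\zeta)|^2e^{\eta_k^2|\zeta|^2/4}\,d\zeta ,$$
which is nonincreasing in $k$. Put $G_h(x)=(\sqrt\pi h)^{-d}e^{-|x|^2/h^2}$, with the convention $G_0*\phi=\phi$. For $\phi\in C_c^\infty(\mathbb R^d)$,
$$|G_h*\phi|_k\le\|\phi\|_{L^2(dx)}\ \ (h\ge\eta_k),\qquad \|G_h*\phi-G_{h'}*\phi\|_\infty\le C|h-h'|\operatorname{Lip}\phi.\tag{5}$$

The next lemma adapts the energy inequality for least-mean-squares filters [HSK96, CLW96] and the use of moving comparators [HW01]. It holds for arbitrary points $x_k$.

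**Lemma 2.3.**

*(a) For all $n$, $M_n(|\mathcal P_jy|^2)\le M_n(|y|^2)$. Consequently the learned sequences form a linear space that is closed for $\|\cdot\|$.*

*(b) If $f_k\in\mathcal H_k$, $f_0=0$ and $\big(\sum_{k\le n}|f_k-f_{k-1}|_k\big)^2=o(\Gamma_n)$, then $y_k=f_k(x_k)$ is learned.*

*(c) If $w_k\to0$, then $y_k=\sum_{i<k}\rho_iw_iK_i(x_i,x_k)$ is learned.*

*Proof.* For $f\in\mathcal H_k$, the reproducing property gives
$$|F_{k+1}-f|_k^2=|F_k-f|_k^2+2\gamma_k\operatorname{Re}\big[\overline{(y_k-\hat y_k)}(\hat y_k-f(x_k))\big]+\gamma_k\rho_k|y_k-\hat y_k|^2.\tag{6}$$
Since $\rho_k\le1$, it follows that
$$|F_{k+1}-f|_{k+1}^2+\gamma_k|\hat y_k-f(x_k)|^2\le|F_k-f|_k^2+\gamma_k|y_k-f(x_k)|^2.\tag{7}$$
Summing with $f=0$ proves (a).

For (b), let $B_n^2=|F_{n+1}-f_n|_{n+1}^2+\sum_{k\le n}\gamma_k|\hat y_k-y_k|^2$. Inequality (7) with $f=f_n$ and the triangle inequality give $B_n\le B_{n-1}+|f_n-f_{n-1}|_n$. As $B_0=0$, we get $B_n^2=o(\Gamma_n)$.

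For (c), induction shows that $\mathcal P_j(y+w)=y$. Hence $\|\mathcal P_jy-y\|=\|\mathcal P_jw\|\le\|w\|=0$. □

**Proposition 2.4.** *Let $(u_k)$ have low discrepancy.*

*(a) Every bounded continuous function of $X_j$ is learned.*

*(b) If $j=0$ or $R_j<\alpha+\beta$, then $\|\mathcal P_jY-\mathbb E[Y\mid X_j]\|=0$ for every bounded continuous $Y$.*

*Proof.* **1.** Let $\phi\in C_c^\infty(S)$ and $h>0$. Apply Lemma 2.3(b) with $f_k=G_h*\phi$ when $\eta_k\le h$, and $f_k=0$ before. It shows that $(G_h*\phi)(X_j)$ is learned. Letting $h\to0$, and then using density and (4), gives (a).

**2.** Split $Z=(Z',Z'')$ along the row space and the kernel of $A_j$, with $A_0=0$. Consider finite sums of products $\phi_1(Z')\phi_2(Z'')$, where both factors are smooth with compact support and $\mathbb E\phi_2(Z'')=0$. They are dense among the $L^2$ variables with zero conditional mean given $X_j$. By (a), (4) and Lemma 2.3(a), it therefore suffices to prove $\|\mathcal P_j\xi\|=0$ for real $\xi\in C_c^\infty((0,1)^s)$ with $\mathbb E[\xi\mid X_j]=0$.

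**3.** For every $x$ and $i$, the function $F=\xi\,K_i(x,X_j)$ has mean zero. If $j\ge1$, at most $r_j$ of the derivatives in $\partial_1\cdots\partial_sF$ fall on the kernel. Thus
$$|\partial_1\cdots\partial_sF|\le C\eta_i^{-r_j}e^{-|x-X_j|^2/(2\eta_i^2)}.$$
The density of $X_j$ is bounded, so the integral of this bound is at most $C\Lambda_i$, where $\Lambda_i=\eta_i^{d-r_j}$. For $j=0$ the same bound on the integral holds with $\Lambda_i=1$. By (1) and summation by parts, for small $\epsilon>0$,
$$\Big|\sum_{i<k\le n}\gamma_k\xi_kK_i(x,x_k)\Big|\le C_\epsilon\gamma_i\Lambda_i\,i^\epsilon,$$
uniformly in $x$ and $n$.

**4.** Substitute $\hat\xi_k=\sum_{i<k}\rho_i(\xi_i-\hat\xi_i)K_i(x_i,x_k)$ and exchange the sums:
$$\Big|\sum_{k\le n}\gamma_k\xi_k\hat\xi_k\Big|\le C_\epsilon\sum_{i<n}\gamma_i|\xi_i-\hat\xi_i|\,\rho_i\Lambda_ii^\epsilon .$$
Here $\rho_i\Lambda_i$ is $O(i^{R_j-\alpha-\beta})$, or $O(i^{-\alpha})$ if $j=0$. Moreover $\|\xi-\hat\xi\|<\infty$ by Lemma 2.3(a). For small $\epsilon$ the right side is therefore $o(\Gamma_n)$. Summing (6) with $f=0$ now yields
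$$2\sum_{k\le n}\gamma_k\hat\xi_k^2\le2\sum_{k\le n}\gamma_k\xi_k\hat\xi_k+\sum_{k\le n}\gamma_k\rho_k(\xi_k-\hat\xi_k)^2=o(\Gamma_n).\qquad\square$$

## 3. Construction of the example

We write $\mathrm e(t)=e^{2\pi\mathrm it}$, and $\{t\}$ for the fractional part of $t$.

### 3.1. A scrambled Halton sequence

Let $b_1,\dots,b_s$ be the first $s$ primes. If $k=\sum_{m\ge1}k_mb^{m-1}$ in base $b=b_i$, the $i$-th coordinate of the $k$-th Halton point is $\sum_mk_mb^{-m}$ [Hal60]. We modify its digits in stages $l\ge l_*$.

**Blocks.** Put $\lambda_l=e^{l^3}$. In coordinate $i$, block $l$ consists of the positions $m_i^-<m\le m_i^+$, where
$$m_i^-=\lfloor\log_{b_i}(\lambda_l/\sqrt l)\rfloor,\qquad m_i^+=\lceil\log_{b_i}(\lambda_l\sqrt l)\rceil .$$
The number $B$ of words that the block can carry satisfies $l\le B\le b_i^2l$. Take $l_*$ so large that consecutive blocks are separated by at least two positions.

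The word in each block will be changed by a permutation depending on the preceding digits of $k$ in the same base. We also add $1$ modulo $b_i$ to the digit just after each block, and leave all other digits unchanged. This addition only ensures that each coordinate has infinitely many digits $0$ and $1$, so that it avoids the endpoints of $b_i$-adic intervals.

**Labels.** For each $1\le j<N$, choose a vector $c$ in the row space of $A_j$ with $c_i\ne0$ for all $i\in I_j$. There is a smooth function $\ell_j$ on $S$, affine in the log-prices, such that
$$\ell_j(X_j(u))=\sum_{i\in I_j}c_i\Phi^{-1}(u^{(i)}),$$
where $u^{(i)}$ is the $i$-th coordinate of $u$.

Enumerate the pairs $(j,\theta)$, with $1\le j<N$ and $\theta\in\mathbb Q$, by $\iota=0,1,\dots$. Give the $\iota$-th pair as a label to the stages $l\equiv2^\iota\pmod{2^{\iota+1}}$. Each label occupies an arithmetic progression of stages.

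Let stage $l$ have label $(j,\theta)$, and put $P=\prod_{i\in I_j}b_i^{m_i^+}\ge\lambda_l^{r_j}$. Choose an integer $\nu\equiv1\pmod{b_1\cdots b_s}$ within distance $b_1\cdots b_s$ of $\theta P$. By the Chinese remainder theorem, there are integers $\nu_i$, not divisible by $b_i$, such that
$$\theta+\epsilon_l:=\frac\nu P\equiv\sum_{i\in I_j}\frac{\nu_i}{b_i^{m_i^+}}\pmod 1,\qquad |\epsilon_l|\le C\lambda_l^{-r_j}.\tag{8}$$

**Permutations.** At this stage, use the identity for $i\notin I_j$. For $i\in I_j$, fix the first $m_i^-$ digits of $k$. Through the earlier stages, they determine an interval $\mathcal I$ of length $b_i^{-m_i^-}$ containing the coordinate.

- Rank the $B$ input words by the value of $\{k\nu_i/b_i^{m_i^+}\}$.
- Rank the $B$ output words by the value of $\{\lambda_lc_i\Phi^{-1}(t)\}$ at the midpoint $t$ of the corresponding subinterval of $\mathcal I$. Break ties arbitrarily.

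Send each input word to the output word of the same rank. This defines the sequence $(v_k)_{k\ge1}$.

**Lemma 3.1.**

*(a) The sequence $v$ satisfies $nD_n=O((\log n)^s)$.*

*(b) Let $\mathcal K\subset(0,1)^s$ be compact. As $l\to\infty$ through the stages labelled $(j,\theta)$,*
$$\sup_{k:\,v_k\in\mathcal K}\big|\mathrm e\big(\lambda_l\ell_j(X_j(v_k))\big)-\mathrm e\big(k(\theta+\epsilon_l)\big)\big|\to0 .$$

*Proof.* **1.** Part (a) follows Halton's argument. In a coordinate with base $b$, call a level $m$ regular unless $m^-<m<m^+$ for some block. At a regular level, the residues of $k$ modulo $b^m$ correspond bijectively to the $b$-adic intervals of length $b^{-m}$. A product of such intervals, one in each coordinate, is visited on exactly one residue class of $k$, whose modulus is the inverse of its volume. Its counting error is at most $1$.

Let $m$ be the least regular level with $b^m\ge n$. Only $O((\log n)^{1/3})$ blocks occur up to this level, and the sum of their values of $B$ is $O((\log n)^{2/3})$. Any interval $[0,a)$ is therefore a disjoint union of $O(\log n)$ intervals of regular levels and a remainder inside one interval of level $m$. The remainder has length at most $1/n$ and receives at most one of the first $n$ points. Taking products proves (a).

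**2.** Fix $i\in I_j$ and an interval $\mathcal I$ meeting the projection of $\mathcal K$. All estimates below are uniform in $\mathcal I$. Since $b_i\nmid\nu_i$, the $B$ input values are equally spaced modulo $1$. The value of rank $a$ is thus $a/B+O(1/B)$.

On $\mathcal I$, the derivative of $\psi=\lambda_lc_i\Phi^{-1}$ has order $\lambda_l$ and is constant up to a factor $1+o(1)$. The length of $\psi(\mathcal I)$ has order $\sqrt l$, which tends to infinity. The image of the uniform law on $\mathcal I$ under $\psi$ modulo $1$ therefore tends to the uniform law on the circle.

The oscillation of $\psi$ on each of the $B$ subintervals is $O(l^{-1/2})$. Hence the empirical law of the output values has the same limit. Its distribution function converges uniformly, so the output value of rank $a$ is $a/B+o(1)$, uniformly in $a$. We obtain
$$\lambda_lc_i\Phi^{-1}(v_k^{(i)})\equiv k\nu_i/b_i^{m_i^+}+o(1)\pmod 1 .$$
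Summing over $i\in I_j$ and using (8) proves (b). □

### 3.2. Auxiliary points

When $R_j>1$, the drift $k\epsilon_l$ in Lemma 3.1(b) will be negligible. When $\alpha+\beta<R_j\le1$, the algorithm must follow it. For this we insert a sparse sequence that is well distributed both in the cube and in the price variables. Its construction is a variant of those of Beck [Bec84] and Aistleitner and Dick [AD14]. Let $p_j$ be the density of $X_j$.

**Lemma 3.2.** *There is a sequence $(u'_m)$ in $(0,1)^s$ with $nD_n=O((\log n)^{4s+3})$ such that, for $1\le j\le N$ and $F\in C_c^\infty(S)$,*
$$\Big|\sum_{m\le n}F(X_j(u'_m))-n\int Fp_j\Big|\le C(\log 2n)^{4s+3}\,|F|_*,\qquad |F|_*:=\int|\partial_1\cdots\partial_dF|\,dx.\tag{9}$$

*Proof.* We use the Beck–Fiala theorem [BF81]. If each element of a finite set lies in at most $t$ members of a family of subsets, then weights in $[0,1]$ can be rounded to $\{0,1\}$ so that the total weight of each member changes by at most $t$.

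Let $T(u)\in(0,1)^{2s}$ list the coordinates of $u,X_1,\dots,X_N$, each composed with its distribution function. Fix $L\ge1$. For each dyadic cube of side $2^{-L}$ charged by $T$, choose a point $u$ with $T(u)$ in the cube. For $1\le n\le2^L$, give the pair $(n,u)$ the probability of that cube as its weight.

Consider the products of a dyadic interval of indices $n$ and a dyadic box with sides at least $2^{-L}$. Each pair lies in $t=(L+1)^{2s+1}$ of them. Round the weights, and list the retained points by increasing $n$.

An anchored box $\mathcal B$ lies between two anchored boxes with vertices on the grid, whose probabilities differ by at most $2s\,2^{-L}$. By dyadic decomposition, the number of retained pairs with index at most $n$ and $T(u)\in\mathcal B$ is $n\,\mathbb P(T\in\mathcal B)+O(t^2)$. In particular, the list has $2^L+O(t^2)$ points, and $O(t^2)$ of them share any one index. Every initial segment thus has counting error $O(t^2)$.

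Concatenating the lists for $L=1,2,\dots$ gives counting error $O((\log 2n)^{4s+3})$ on all anchored boxes. This covers boxes in $u$ and boxes in each $X_j$. Finally, (9) follows from $F(x)=(-1)^d\int\mathbf 1_{x<a}\,\partial_1\cdots\partial_dF(a)\,da$. □

Define $\tilde v$ by listing, for $m=1,2,\dots$, the point $u'_m$ followed by the next $1+\lfloor\log_2m\rfloor$ points of $v$. Counting errors add, so $\tilde v$ has the discrepancy stated in Theorem 2.2. The inserted points have density zero, and $u'_m$ occupies a position $k(m)=m^{1+o(1)}$.

### 3.3. Anticipation above the threshold

**Proposition 3.3.** *Suppose that $u=\tilde v$ and $R_j>\alpha+\beta$, or that $u=v$ and $R_j>1$. Then every bounded continuous function $Y$ on $(0,1)^s$ is learned at date $j$.*

*Proof.* **1. Reduction.** Let $\kappa(k)$ be the number of terms of $v$ among $u_1,\dots,u_k$. Then $u_k=v_{\kappa(k)}$ outside a set of density zero.

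If $Y$ has compact support, $\kappa\mapsto Y(v_\kappa)$ is a uniform limit of periodic sequences, by step 1 of the proof of Lemma 3.1. Periodic sequences are linear combinations of the sequences $\mathrm e(\theta\kappa)$ with $\theta\in\mathbb Q$. By (4) and closedness, it is enough to learn
$$y_k=\chi(x_k)\,\mathrm e(\theta\kappa(k)),\qquad \theta\in\mathbb Q,\quad\chi\in C_c^\infty(S),\quad0\le\chi\le1 .$$

From now on, $l$ ranges over the stages labelled $(j,\theta)$. Put $\phi_l=\chi\,\mathrm e(\lambda_l\ell_j)$. Then $\|\phi_l\|_{L^2(dx)}\le C$ and $\operatorname{Lip}\phi_l\le C\lambda_l$. By Lemma 3.1(b),
$$\mathrm e(-\epsilon_l\kappa(k))\,\phi_l(x_k)-y_k\to0\quad\text{as }l\to\infty,\tag{10}$$
uniformly over the non-inserted indices $k$ for which $u_k$ lies in a given compact box. These indices have density as close to $1$ as we wish, and the difference is always bounded by $2$. So (10) gives an error of seminorm zero whenever $l$ tends to infinity with $k$. The same holds for convex combinations over such stages.

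**2. The case $R_j>1$.** Choose $\sigma<\beta/d$ with $\sigma r_j>1$. For large $k$, let $l(k)$ be the last stage with $\lambda_l\le k^\sigma$. The stages form an arithmetic progression, so $\lambda_{l(k)}=k^{\sigma+o(1)}$. By (8), $\epsilon_{l(k)}\kappa(k)\to0$.

Let $h(l)$ be the value of $\eta_k$ at the first $k$ with $l(k)=l$. Then $\lambda_lh(l)\to0$. Set $f_k=G_{h(l(k))}*\phi_{l(k)}$, and $f_k=0$ for small $k$. By (5) and (10), the sequence $f_k(x_k)-y_k$ has seminorm zero.

Up to time $n$, the function $f_k$ changes $O((\log n)^{1/3})$ times, and each change has bounded norm by (5). Since $\Gamma_n\ge c\log n$, Lemma 2.3(b) shows that $y$ is learned.

**3. The case $\alpha+\beta<R_j\le1$.** Here $u=\tilde v$, and we will apply Lemma 2.3(c) with weights carried by the inserted points. We have $r_j\ge d+1$, so $R_j\ge\beta+\max(\alpha,\beta/d)$. With $R_j>\alpha+\beta$ and (3), this gives $2R_j>1+\beta$. Choose $\sigma<\beta/d$ such that $R=\sigma r_j$ satisfies
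$$\alpha+\beta<R<1,\qquad 2R>1+\beta .\tag{11}$$

Take $\tau\in C_c^\infty(\mathbb R)$, $\tau\ge0$, such that $\sum_l\tau(t-l)=1$ for all large $t$. For large $l$, define
$$a_l(m)=\tau\big((\sigma\log m)^{1/3}-l\big)\,\mathrm e\big(-\epsilon_l\kappa(k(m))\big),\qquad\delta_l(m)=a_l(m)-a_l(m-1),$$
with $a_l(0)=0$. Put $n_l=\lambda_l^{1/\sigma}$. Both sequences are supported where $m=n_l^{1+o(1)}$, and $|\epsilon_l|\le Cn_l^{-R}$.

The first and second differences of the factor involving $\tau$ are $O(m^{-1})$ and $O(m^{-2})$. The increments of $\kappa(k(m))$ are $O(\log m)$, and they change only when $m$ passes a power of two. So the second difference of $a_l$ is at most $n_l^{-2R+o(1)}$, except at $O(\log n_l)$ indices, where it is at most $n_l^{-R+o(1)}$. Hence
$$\max_m|\delta_l(m)|\le n_l^{-R+o(1)},\qquad\sum_m|\delta_l(m+1)-\delta_l(m)|\le n_l^{1-2R+o(1)}.\tag{12}$$

**4. Approximation by a sum of kernels.** Write $x'_m=X_j(u'_m)$ and $h_m=\eta_{k(m)}$. On the supports above, $h_m=n_l^{-\beta/d+o(1)}\le1/\lambda_l$. For $z\in\mathbb R^d$, put
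$$\Psi_h(x)=G_h(z-x)\frac{\phi_l(x)}{p_j(x)},\qquad\Theta_{l,m}(z)=\sum_{i\le m}\delta_l(i)\,\Psi_{h_i}(x'_i).$$
We claim that, for some $c>0$ and all large $l$,
$$\sup_{m,z}|\Theta_{l,m}(z)-a_l(m)\phi_l(z)|\le n_l^{-c}.\tag{13}$$

The density $p_j$ is smooth and positive on the support of $\chi$. For $h\le1/\lambda_l$, differentiation therefore gives $|\Psi_h|_*\le Ch^{-d}$ and $|\partial_h\Psi_h|_*\le Ch^{-d-1}$, uniformly in $z$. Since $h_i$ is monotone, both $\max_i|\Psi_{h_i}|_*$ and $\sum_i|\Psi_{h_{i+1}}-\Psi_{h_i}|_*$ are at most $n_l^{\beta+o(1)}$ over the relevant range of $i$.

Let $\mathcal E_n(F)$ be the signed error in (9). The difference between $\Theta_{l,m}(z)$ and $\sum_{i\le m}\delta_l(i)\int\Psi_{h_i}p_j$ equals
$$\mathcal E_m\big(\delta_l(m)\Psi_{h_m}\big)+\sum_{i<m}\mathcal E_i\big(\delta_l(i)\Psi_{h_i}-\delta_l(i+1)\Psi_{h_{i+1}}\big).$$
By (9) and (12), its modulus is at most $n_l^{1+\beta-2R+o(1)}$.

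Next, $\int\Psi_hp_j=(G_h*\phi_l)(z)$, and
$$\sum_{i\le m}\delta_l(i)\,G_{h_i}*\phi_l=a_l(m)\,G_{h_m}*\phi_l+\sum_{i<m}a_l(i)\,(G_{h_i}-G_{h_{i+1}})*\phi_l .$$
By (5), this is uniformly within $n_l^{\sigma-\beta/d+o(1)}$ of $a_l(m)\phi_l$. Both exponents are negative, which proves (13).

**5. Choice of the weights.** Fix a large $l_0$. Set $w_k=0$ at the non-inserted indices, and
$$w_{k(m)}=\frac1{\pi^{d/2}\gamma_{k(m)}}\sum_{l\ge l_0}\delta_l(m)\frac{\phi_l(x'_m)}{p_j(x'_m)} .$$
For each $m$, boundedly many terms are nonzero. By (11) and (12), $|w_{k(m)}|\le m^{\alpha+\beta-R+o(1)}\to0$. Lemma 2.3(c) shows that $y'_k=\sum_{i<k}\rho_iw_iK_i(x_i,x_k)$ is learned.

For $k(m)<k\le k(m+1)$, we have $y'_k=\sum_{l\ge l_0}\Theta_{l,m}(x_k)$. By (13), this is within $\sum_{l\ge l_0}n_l^{-c}$ of $\sum_{l\ge l_0}a_l(m)\phi_l(x_k)$.

For large $m$, the last sum is a convex combination of the terms $\mathrm e(-\epsilon_l\kappa(k(m)))\phi_l(x_k)$, over stages tending to infinity. For these stages, $\epsilon_l(\kappa(k)-\kappa(k(m)))\to0$. Thus (10) gives
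$$\|y'-y\|\le\sum_{l\ge l_0}n_l^{-c}.$$
The right side tends to zero as $l_0\to\infty$, so $y$ is learned. □

*Proof of Theorem 2.2.* The discrepancy bounds have been established. Let $J=J(\alpha,\beta)$, which is empty in case 1. We show by backward induction that the sequence $Q_j^k(x_j^k)$ is at seminorm distance zero from $\mathcal C_j^J$. This is clear for $j=N$.

Suppose it holds at date $j+1$. The maximum is $1$-Lipschitz, so the input at date $j$ is at distance zero from $Y_{j+1}^J$. By Lemma 2.3(a), the output is at distance zero from $\mathcal P_jY_{j+1}^J$. The latter is at distance zero from $\mathcal C_j^J$, by Proposition 2.4 if $j\notin J$ and by Proposition 3.3 if $j\in J$. The case $j=0$ is the theorem. □

*Remark 3.4.* The implicit version used in [BGRS06] replaces $Q_{j+1}^k$ by $Q_{j+1}^{k+1}$ in the update. This changes the input by at most $\rho_k$ times a sequence of finite seminorm. The same induction therefore proves Theorem 2.2 for that version.

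## 4. Applications

### 4.1. The put on the minimum

This is the test problem of [BGRS06, §4.3]. Each $g_j(x)$ is a positive discount factor times $(\mathsf K-\min_ax^{(a)})^+$, with strike $\mathsf K>0$.

**Proposition 4.1.** *For this payoff, $V^J>V^\emptyset$ whenever $J\ne\emptyset$.*

*Proof.* Write $U_j=Y_j^\emptyset$ and $\bar Y_j=\mathbb E[Y_j^J\mid X_j]$. The variable $Y_{j+1}^J$ depends only on $X_{j+1},\dots,X_N$. The Markov property and Jensen's inequality give
$$\bar Y_j\ge\max\big(g_j(X_j),\mathbb E[\bar Y_{j+1}\mid X_j]\big),\tag{14}$$
so $\bar Y_j\ge U_j$ for all $j$.

At $j=\max J$, we have $Y_{j+1}^J=U_{j+1}$. This is a continuous function of $X_{j+1}$ with infimum zero and positive supremum. The transition densities are positive, so (14) is strict on the nonempty open set where $0<g_j<\sup U_{j+1}$.

If $\bar Y_{i+1}>U_{i+1}$ with positive probability, then $\mathbb E[\bar Y_{i+1}\mid X_i]>\mathbb E[U_{i+1}\mid X_i]$ everywhere. For $i\ge1$, (14) then gives $\bar Y_i>U_i$ on $\{g_i(X_i)=0\}$, which has positive probability. Descending to $i=0$ proves the claim. □

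Take the backward bridge with $N=20$ and $(\alpha,\beta)=(0.6,0.4)$, which satisfies the step conditions of [BGRS06] in every dimension. Then $R_j=0.4(21-j)$ and $J=\{1,\dots,18\}$. On the scrambled Halton sequence $v$, the algorithm converges in mean to
$$\mathbb E\max\Big(g_1(X_1),\dots,g_{19}(X_{19}),\mathbb E[g_{20}(X_{20})\mid X_{19}]\Big)>V^\emptyset .$$
For this bridge, any $N$ and any admissible pair with $\beta>1/2$, every $R_j$ exceeds $1$. The limit on $v$ is then the perfect-foresight value.

### 4.2. Choice of the steps

Call a path construction with admissible steps *reliable* if $q_k\to V^\emptyset$ in mean for every low-discrepancy sequence and all bounded continuous nonnegative payoffs.

**Corollary 4.2.** *The algorithm is reliable if $\alpha>(r/d-1)\beta$, and is not reliable if $\alpha<(r/d-1)\beta$. For the backward bridge, the dividing line is $\alpha=(N-1)\beta$.*

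*Proof.* The first assertion is Theorem 2.2(1). For the second, we must allow some dates to have $R_i=\alpha+\beta$.

At every date, $\mathcal P_i$ preserves means. Indeed, let $y$ be real with $\|y\|<\infty$. Apply Lemma 2.3(a) to $y+t$, and recall that constants are learned. This gives $\limsup_n2t\,M_n(\mathcal P_iy-y)\le\|y\|^2$ for all real $t$. Hence $M_n(\mathcal P_iy-y)\to0$.

Choose $j$ with $R_j>\alpha+\beta$. Let $g_j=1/2$, let $g_{j+1}$ be continuous with range $(0,1)$, and let all other payoffs vanish. Run the algorithm on $\tilde v$. Then $Q_i^k=0$ for $i>j$. By Proposition 3.3, the input at date $j-1$ is at distance zero from $\max(1/2,g_{j+1}(X_{j+1}))$. The remaining operations preserve means or take positive parts, so
$$\liminf_nM_n(q)\ge\mathbb E\max\big(\tfrac12,g_{j+1}(X_{j+1})\big)>\mathbb E\max\big(\tfrac12,\mathbb E[g_{j+1}(X_{j+1})\mid X_j]\big)=V^\emptyset.\qquad\square$$

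### 4.3. Choice of the path construction

If $N=2^L$, the bisection bridge [CMO97] has $r=(L+1)d$. It is therefore reliable for admissible steps with $\alpha>\beta\log_2N$, a much weaker requirement than $\alpha>(N-1)\beta$. Its value of $r$ is optimal within a factor of two. The proof borrows the interleaving argument used in lower bounds for partial-sum data structures [PD06].

**Proposition 4.3.** *Every path construction has $r\ge d\,(1+\frac12\lfloor\log_2(N-1)\rfloor)$. Hence none is reliable for admissible steps with $\alpha<\frac\beta2\lfloor\log_2(N-1)\rfloor$.*

*Proof.* For a set $\mathcal D$ of positive dates, let $I(\mathcal D)=\bigcup_{j\in\mathcal D}I_j$. Suppose $|\mathcal D|=2m$, and split $\mathcal D$ alternately, in increasing order, into $\mathcal D'$ and $\mathcal D''$.

Consider the successive increments of $W$ along each half, starting from time $0$. Their cross-covariance is block bidiagonal, and its diagonal blocks are positive multiples of $\Sigma$. The cross-covariance of the values of $W$ on $\mathcal D'$ and on $\mathcal D''$ therefore has rank $md$. It is also a sum of matrices of rank at most one, indexed by $I(\mathcal D')\cap I(\mathcal D'')$. Hence
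$$|I(\mathcal D)|\le|I(\mathcal D')|+|I(\mathcal D'')|-d|\mathcal D|/2 .$$
Iterate from $\mathcal D=\{1,\dots,2^L\}$, where $L=\lfloor\log_2(N-1)\rfloor$. The covariance on $\mathcal D$ is invertible, so
$$d\,2^L\le|I(\mathcal D)|\le2^Lr-dL\,2^{L-1}.$$
The second assertion follows from Corollary 4.2. □

### 4.4. Results for least-squares regression

The example also applies to the regression scheme of Tsitsiklis and Van Roy [TV01]. Use $n$ paths, and take as basis the indicators of the grid cubes of side $h=n^{-\beta/d}$, with $0<\beta<1$. The scheme is
$$\hat{\mathcal C}_N=0,\qquad\hat{\mathcal C}_j=\Pi_j\max\big(g_{j+1}(X_{j+1}),\hat{\mathcal C}_{j+1}\big),$$
where $\Pi_j$ averages over the paths whose states at date $j$ lie in the same cube. As before, $R_j=r_j\beta/d$.

**Proposition 4.4.** *If every $R_j<1$, then $\hat{\mathcal C}_0\to V^\emptyset$ as $n\to\infty$ for every low-discrepancy sequence. If no $R_j$ equals $1$, then $\hat{\mathcal C}_0\to V^{\{j:\,R_j>1\}}$ for the sequence $v$.*

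*Proof.* We repeat the backward induction with the norm $(n^{-1}\sum_{k\le n}|y_k|^2)^{1/2}$, for which $\Pi_j$ is an orthogonal projection. The map $\Pi_0$ is the sample mean. For $j\ge1$, $\Pi_j$ changes $\phi(X_j)$ by at most $\sqrt d\,h\operatorname{Lip}\phi$. By density, it asymptotically fixes all bounded continuous functions of $X_j$.

Suppose $R_j>1$ and $u=v$. Take $l=l(n)$ as in step 2 of the proof of Proposition 3.3. Then $h\lambda_l\to0$ and $n\epsilon_l\to0$. By step 1 of that proof, $\Pi_j$ asymptotically fixes every bounded continuous $Y$.

Suppose $R_j<1$, and take $\xi$ as in step 2 of the proof of Proposition 2.4. The squared norm of $\Pi_j\xi$ is at most $\|\xi\|_\infty\,n^{-1}\sum_k\xi_k\,\varsigma(x_k)$, where $\varsigma=\pm1$ is constant on each cube and has the sign of the average there.

Fix $\xi'\in C_c^\infty((0,1)^s)$ with $\xi'\ge|\xi|$. Let $0\le\psi\le1$ be smooth and $\mathbb Z^d$-periodic, zero near the faces of the unit grid, with mean at least $1-\epsilon$. Then
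$$\xi\,\varsigma(X_j)\le F:=\xi\,\varsigma(X_j)\,\psi(X_j/h)+\xi'\,\big(1-\psi(X_j/h)\big).$$
The function $F$ is smooth with compact support. The first term has mean zero, so $\mathbb EF\le C\epsilon$. Also $|\partial_1\cdots\partial_sF|\le C_\epsilon h^{-r_j}=C_\epsilon n^{R_j}$, uniformly in $\varsigma$. By (1), the sample mean of $F$ is at most $C\epsilon+o(1)$. Thus $\Pi_j\xi\to0$ in norm, and the induction applies. □

## 5. Conclusion

For Gaussian kernels, admissible power steps and bounded continuous payoffs in the Black–Scholes model, we have located the limit of the guarantee that low discrepancy gives to the algorithm of [BGRS06]. Convergence in mean is assured when $\rho_k$ decreases polynomially faster than $\eta_k^{\,r-d}$, and can fail when it decreases polynomially more slowly. The failure comes from anticipation of the future. No linear path construction avoids it for fixed steps and arbitrarily many dates, although the bisection bridge is optimal within a factor of two in $r$.

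We have not settled the critical line $\alpha=(r/d-1)\beta$, nor ordinary convergence of the unaveraged estimates below the threshold. We also do not know whether the auxiliary points, and the larger logarithmic factor they bring, are needed when some $R_j$ lies in $(\alpha+\beta,1]$.

## References

[AD14] C. Aistleitner and J. Dick, *Low-discrepancy point sets for non-uniform measures*, Acta Arith. **163** (2014), 345–369.

[Bec84] J. Beck, *Some upper bounds in the theory of irregularities of distribution*, Acta Arith. **43** (1984), 115–130.

[BF81] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. **3** (1981), 1–8.

[BGRS06] K. Barty, P. Girardeau, J.-S. Roy, and C. Strugarek, *Application of kernel-based stochastic gradient algorithms to option pricing*, preprint, 17 May 2006.

[BLOP21] A. Ben Abdellah, P. L'Ecuyer, A. B. Owen, and F. Puchhammer, *Density estimation by randomized quasi-Monte Carlo*, SIAM/ASA J. Uncertain. Quantif. **9** (2021), arXiv:1807.06133.

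[Cha05] S. K. Chaudhary, *American options and the LSM algorithm: quasi-random sequences and Brownian bridges*, J. Comput. Finance **8** (2005), no. 4.

[CLW96] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, *Worst-case quadratic loss bounds for prediction using linear functions and gradient descent*, IEEE Trans. Neural Networks **7** (1996), 604–619.

[CMO97] R. E. Caflisch, W. Morokoff, and A. B. Owen, *Valuation of mortgage-backed securities using Brownian bridges to reduce effective dimension*, J. Comput. Finance **1** (1997), 27–46.

[Ger11] S. Gerhold, *The Longstaff–Schwartz algorithm for Lévy models: results on fast and slow convergence*, Ann. Appl. Probab. **21** (2011), arXiv:0802.1831.

[GY04] P. Glasserman and B. Yu, *Number of paths versus number of basis functions in American option pricing*, Ann. Appl. Probab. **14** (2004), 2090–2119.

[Hal60] J. H. Halton, *On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals*, Numer. Math. **2** (1960), 84–90.

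[HSK96] B. Hassibi, A. H. Sayed, and T. Kailath, *$H^\infty$ optimality of the LMS algorithm*, IEEE Trans. Signal Process. **44** (1996), 267–280.

[HW01] M. Herbster and M. K. Warmuth, *Tracking the best linear predictor*, J. Mach. Learn. Res. **1** (2001), 281–309.

[LP12] S. Laruelle and G. Pagès, *Stochastic approximation with averaging innovation applied to finance*, Monte Carlo Methods Appl. **18** (2012), arXiv:1007.3578.

[LPS90] B. Lapeyre, G. Pagès, and K. Sab, *Sequences with low discrepancy: generalisation and application to Robbins–Monro algorithm*, Statistics **21** (1990), 251–272.

[Nie92] H. Niederreiter, *Random number generation and quasi-Monte Carlo methods*, SIAM, Philadelphia, 1992.

[Pap02] A. Papageorgiou, *The Brownian bridge does not offer a consistent advantage in quasi-Monte Carlo integration*, J. Complexity **18** (2002), 171–186.

[PD06] M. Pătraşcu and E. D. Demaine, *Logarithmic lower bounds in the cell-probe model*, SIAM J. Comput. **35** (2006), 932–963.

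[PJ92] B. T. Polyak and A. B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim. **30** (1992), 838–855.

[TV01] J. N. Tsitsiklis and B. Van Roy, *Regression methods for pricing complex American-style options*, IEEE Trans. Neural Networks **12** (2001), 694–703.

[Zar70] S. K. Zaremba, *La discrépance isotrope et l'intégration numérique*, Ann. Mat. Pura Appl. **87** (1970), 125–135.
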